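# Analog Neural Networks with Feedback Bias Attain the Lipschitz Threshold for Gaussian Multilinear Objective Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far an analog neural network can lower a random multilinear objective function on $\{-1,1\}^n$ in a time independent of $n$. The objective has any fixed degree, no linear terms, and independent centered Gaussian coefficients. Its variables fall into finitely many groups, and the variance of a coefficient depends only on the groups involved. The network is a noisy gradient flow with one saturating neuron per variable. Its bias vector varies slowly and is fed back from finitely many moments of the state, by a rule that does not depend on the coefficients. We define a number ALG by a stochastic control problem and prove two theorems. First, with probability tending to one, the network reaches the value $-(\mathrm{ALG}-\epsilon)n$ in a time polynomial in $1/\epsilon$ and independent of $n$. Second, no algorithm that is Lipschitz in the coefficients, uniformly in $n$, has expected value below $-\mathrm{ALG}\,n-o(n)$. For one group and no overlap gap, the network therefore comes within $\epsilon n$ of the global minimum.**

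## I. Introduction

Hopfield [9] showed that an analog network with symmetric interconnections decreases an energy function. Vidyasagar [20] treated an arbitrary multilinear objective $E$, using the network

$$\dot u_i=-u_i/\alpha_i-\partial_iE(x)+b_i, \tag{1.1}$$

in which $x_i$ is a sigmoidal function of $u_i$. He proved that, for almost every small bias $b$ and at high gain, generic trajectories approach local minima. He left three questions open. Can a slowly varying stochastic bias lead such a network to a global minimum? How long does the computation take? How does it compare with other methods?

Since global minimization is NP-hard, we study these questions for random objectives. Divide the variables into groups $I_1,\dots,I_r$ of sizes $\lambda_sn$, where the $\lambda_s$ are fixed positive rationals with sum one. Fix a polynomial

$$\xi(q)=\sum_{2\le|\alpha|\le d}c_\alpha q_1^{\alpha_1}\cdots q_r^{\alpha_r},\qquad c_\alpha\ge0 .$$

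A set $A\subseteq\{1,\dots,n\}$ has type $\alpha$ if $|A\cap I_s|=\alpha_s$ for every $s$. The objective is $E=-H$, where

$$H(x)=\sum_\alpha\Big(\frac{n\,c_\alpha\,\alpha!}{\prod_s(\lambda_sn)^{\alpha_s}}\Big)^{1/2}\sum_{A\text{ of type }\alpha}g_A\prod_{i\in A}x_i \tag{1.2}$$

and the $g_A$ are independent standard Gaussians. This is the multi-species mixed Ising spin glass without external field. The case $r=1$, $\xi=q^2/2$ is the Sherrington–Kirkpatrick (SK) model.

We use the version of (1.1) that operates on the closed hypercube [16], with noise as in [7]:

$$dx_i=\big[-\partial_iE(x)+b_i(t/T,x)\big]dt+\sqrt{2\theta}\,dB_i,\qquad 0\le t\le T. \tag{1.3}$$

The $B_i$ are independent Brownian motions, and each $x_i$ is reflected at $\pm1$. The bias has the form

$$b=\nabla V,\qquad V(\tau,x)=n\,U\Big(\tau,\Big\{\frac1{\lambda_sn}\sum_{i\in I_s}x_i^k\Big\}_{s\le r,\;k\le J}\Big), \tag{1.4}$$

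where $U$ is a polynomial. Thus each neuron receives a polynomial self-feedback, with coefficients set by a clock and by finitely many averages of the state.

The closest earlier results are as follows.

- Following Subag's Hessian method on the sphere [19] and Montanari's algorithm for the SK model [17], El Alaoui, Montanari and Sellke [6] gave a message-passing algorithm for one group. They characterized its value by a control problem.
- Huang and Sellke proved that this value cannot be improved by Lipschitz algorithms when $\xi$ is even [10]. They also found the threshold for several groups when the hypercube is replaced by a product of spheres [11], [12].
- Jekel, Sandhu and Shi [13] optimized the SK model by following top eigenvectors of a penalized Hessian. They proposed general polynomials on the cube as a further problem.
- For physical dynamics, Sellke [18] found the value reached by Langevin dynamics in pure spherical models. Ising machines are studied by dynamical mean-field methods in [22]. The relation between annealing and the algorithmic threshold is raised as a question in [1].

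We show that (1.3) attains the best value available to Lipschitz algorithms for every objective (1.2), in a time polynomial in the reciprocal of the accuracy. To our knowledge, for several groups on the hypercube this value had not been determined before.

The mechanism is a quantitative form of the instability argument in [20]. A noisy network rarely stays where its energy has many unstable directions. We take $V$ to be the future reward of a reference diffusion, as in policy improvement. Stability then implies that the passage of time cannot appreciably lower $H+V$.

Section II contains estimates for general energies and random matrices. Section III constructs the bias and proves the main theorem. Section IV proves the converse. Section V treats global minima and compares methods, and Section VI concludes. The Appendix collects facts about (1.2).

A word about notation. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The sum of the positive eigenvalues of $N$ is $\operatorname{tr}N_+$. The group of neuron $i$ is $s(i)$, and $q_s(x)$ is the mean of $x_i^2$ over $I_s$. We put

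$$\xi_s=\frac{\partial_s\xi}{\lambda_s},\qquad \xi_{ss'}=\frac{\partial_s\partial_{s'}\xi}{\lambda_s\lambda_{s'}},\qquad \nu_{ij}(x)=\frac{\xi_{s(i)s(j)}(q(x))}{n}.$$

The symmetric matrix $W^\circ(x)$ has independent centered Gaussian entries, on and above the diagonal, with variances $(1+\delta_{ij})\nu_{ij}(x)$. Constants $C,c>0$ may change from line to line and never depend on $n$. In Section III they depend only on $\xi$ and $\lambda$.

## II. Some General Results

Let $F(\tau,x)$ be any smooth function on $[0,1]\times[-1,1]^n$, and consider the reflected network

$$dx=\nabla F(t/T,x)\,dt+\sqrt{2\theta}\,dB. \tag{2.1}$$

Define $S_i=1-x_i^2$, $S=\operatorname{Diag}(S_i)$ and $N=S\,\nabla^2F\,S$. We make the following assumption.

**A)** There is a $\Lambda\ge1$ such that, at every point and for every vector $a$,

$$|S\nabla F|\le\Lambda\sqrt n,\qquad\|N\|\le\Lambda,\qquad\|S\,\nabla^3F[Sa]\,S\|_F\le\Lambda|a|.$$

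For a positive probability density $\rho$ on the cube, put

$$w=\nabla F-\theta\nabla\log\rho,\qquad \mathcal I=\int|w|^2\rho .$$

This relative Fisher information is used in [2] to measure first-order stationarity. It also controls the unstable directions.

*Proposition 2.1:* Assume A). Let $0<\kappa\le1$ and $\theta\le c\kappa^4\Lambda^{-3}$, where $c$ is an absolute constant. If $\rho\in H^1$ is bounded away from zero, then

$$\int(\operatorname{tr}N_+)\,\rho\le\kappa n+\mathcal I/\theta .$$

*Proof:* Put $f=S\nabla F$, and let $K(x)$ be a smooth symmetric matrix with $0\preceq K\preceq I$. The normal component of $Y=SKf$ vanishes on the boundary. Hence

$$\int(\operatorname{div}Y)\rho=-\frac1\theta\int(f-Sw)^tKf\,\rho. \tag{2.2}$$

Direct differentiation gives

$$\operatorname{div}Y=\operatorname{tr}(KN)+u^tf,\qquad u_j=S_j'K_{jj}+\sum_i\partial_i(S_iK_{ij}). \tag{2.3}$$

First take $K=I$. Then $|u|\le4\sqrt n$, so $\operatorname{div}Y\ge-5\Lambda n$. Equation (2.2) yields

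$$\int|f|^2\rho\le\mathcal I+10\Lambda\theta n. \tag{2.4}$$

Next take $K=\chi(N)$, where

$$\chi(\mu)=\frac12+\frac1\pi\arctan\frac\mu\kappa=\frac12+\frac1\pi\int_\kappa^\infty\operatorname{Re}\frac1{\mu-\mathrm iy}\,dy .$$

Since $\mu\chi(\mu)\ge\mu_+-\kappa/\pi$, we have $\operatorname{tr}(KN)\ge\operatorname{tr}N_+-\kappa n/\pi$.

To bound $u$, observe that

$$S_i\partial_iN_{kl}=S_iS_kS_l\,\partial_{ikl}F+\delta_{ik}S_i'N_{il}+\delta_{il}S_i'N_{ki}.$$

By A), contracting the index $l$ with a vector $a$ gives a matrix of Frobenius norm at most $5\Lambda|a|$. The resolvent $G=(N-\mathrm iy)^{-1}$ has norm at most $1/y$. Therefore

$$\Big|\sum_i\big[G(S_i\partial_iN)Ga\big]_i\Big|\le5\Lambda\|G\|_F|Ga|\le5\Lambda\sqrt n\,|a|/y^2 .$$

Integration over $y\ge\kappa$ bounds the terms of $u$ that contain derivatives of $K$. The other terms have norm at most $4\sqrt n$. Thus $|u|\le C\Lambda\kappa^{-1}\sqrt n$.

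On completing the square, the right side of (2.2) is at most $\mathcal I/(4\theta)$. With (2.3) and (2.4), this gives

$$\int(\operatorname{tr}N_+)\rho\le\frac{\kappa n}\pi+\frac{\mathcal I}{4\theta}+C\Lambda^{3/2}\kappa^{-1}\sqrt\theta\,\Big(n+\frac{\mathcal I}\theta\Big).$$

The restriction on $\theta$ completes the proof. ∎

*Theorem 2.2:* Assume A), and suppose that everywhere

$$\partial_\tau F\ge-\epsilon_0n-\Lambda_1\operatorname{tr}N_+. \tag{2.5}$$

Let the density of $x(0)$ be bounded away from zero and bounded above by $(m/2)^n$. If $\theta\le c\kappa^4\Lambda^{-3}$ and $T\ge\Lambda_1/\theta$, then

$$\mathbb EF(1,x(T))\ge\mathbb EF(0,x(0))-(\epsilon_0+\kappa\Lambda_1+\theta\log m)\,n .$$

*Proof:* The density of $x(t)$ is the weak solution of $\partial_t\rho=-\operatorname{div}(\rho w)$ with zero boundary flux. It belongs to $L^2([0,T];H^1)$. The maximum principle for $\rho e^{-F/\theta}$ bounds it above and away from zero [14]. We may therefore test the equation against $F-\theta\log\rho$. For $\Phi=\int(F-\theta\log\rho)\rho$, Proposition 2.1 gives

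$$\dot\Phi=\mathcal I+\frac1T\int(\partial_\tau F)\rho\ge\Big(1-\frac{\Lambda_1}{\theta T}\Big)\mathcal I-\frac{(\epsilon_0+\kappa\Lambda_1)n}T .$$

Integrate this inequality. The final entropy is at most $n\log2$, and the initial entropy is at least $n\log(2/m)$. ∎

The next result will be used to verify (2.5). It is a version, for the bulk of the spectrum, of one half of Lehner's formula for the spectral edge [15].

*Proposition 2.3:* Let $W$ be symmetric, with independent centered Gaussian entries of variances $(1+\delta_{ij})\nu_{ij}$, and let $D=\operatorname{Diag}(d_i)$. Suppose $\nu_{ij}\le\Lambda/n$, $|d_i|\le\Lambda$ and $0\le\beta_i\le\Lambda$, where $\Lambda\ge1$. For $0<\eta<1$ and $n\ge n_0(\Lambda,\eta)$,

$$2\sum_i\beta_i\Big(\sum_j\nu_{ij}\beta_j^2\Big)^{1/2}-\sum_i\beta_i^2d_i\le C\Lambda^4\big(\eta n+\eta^{-7}\,\mathbb E\operatorname{tr}(W-D)_+\big).$$

*Proof:* The left side is at most $3\Lambda^3n$, so we may assume $\mathbb E\operatorname{tr}(W-D)_+\le\eta^7n$. Let $z=\eta+\mathrm i\eta^4$, $G=(z+D-W)^{-1}$ and $m_i=\mathbb EG_{ii}$. Gaussian integration by parts gives

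$$(z+d_i)m_i-\sum_j\nu_{ij}\mathbb E\big[G_{ii}G_{jj}+G_{ij}^2\big]=1 .$$

Both $\sum_j\nu_{ij}|G_{ij}|^2$ and, by the Poincaré inequality, $\operatorname{Var}G_{ii}$ are $O(1/n)$. Hence, uniformly in $i$,

$$m_i\big(z+d_i-(\nu m)_i\big)=1+o(1). \tag{2.6}$$

Let $\phi(\mu)=1/(\eta-\bar\mu)$, where $\bar\mu$ is the point of $[-4\Lambda,\eta/2]$ nearest to $\mu$. Put $\gamma_i=\mathbb E\,\phi(W-D)_{ii}$, so that $1/(5\Lambda)\le\gamma_i\le2/\eta$.

The difference $|(z-\mu)^{-1}-\phi(\mu)|$ is at most $4\eta^2$ on this interval and at most $3\eta^{-4}$ elsewhere. The expected fraction of eigenvalues outside the interval is at most $2\eta^6+o(1)$, because $\|W\|\le3\Lambda$ with probability tending to one. Thus $\sum_i|m_i-\gamma_i|\le11\eta^2n$.

Replace $m$ by $\gamma$ in (2.6), using $|(\nu m)_i|\le C\Lambda/\eta$, and divide by $\gamma_i$. The result is

$$\sum_i\big|d_i-1/\gamma_i-(\nu\gamma)_i\big|\le C\Lambda^2\eta n .$$

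By the symmetry of $\nu$,

$$\sum_i\beta_i^2d_i\ge\sum_i\Big(\frac{\beta_i^2}{\gamma_i}+\gamma_i\sum_j\nu_{ij}\beta_j^2\Big)-C\Lambda^4\eta n .$$

Now apply the arithmetic–geometric mean inequality to each summand. ∎

## III. Main Results

*Definition 3.1:* A *plan* assigns to each group $s$ two continuous martingales $M_s,Z_s$ on $[0,1]$, in a common filtration. Both start at zero, $|M_s|\le1$, and the quadratic variation $v_s=\langle Z_s\rangle$ is deterministic. Write $q_s(t)=\mathbb EM_s(t)^2$. The *reward* and the *defect* of the plan are, respectively,

$$\sum_s\lambda_s\,\mathbb E[M_s(1)Z_s(1)]\qquad\text{and}\qquad\max_{s,t}|v_s(t)-\xi_s(q(t))| .$$

The number ALG is the supremum of the rewards of plans with zero defect.

One may think of $M_s$ as the state of a typical neuron and of $Z_s$ as its input field. For $r=1$ this is the control problem of [6, (4.2)], with a free time parameter.

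*Theorem 3.1:* Let $E=-H$ be given by (1.2). For every $\epsilon\in(0,1/2)$ there exist a polynomial $U$ and an even density $\rho_0$ on $[-1,1]$, independent of $n$ and of the $g_A$, with the following property. Fix any $0<\theta\le\epsilon^C$ and $T\ge\epsilon^{-C}/\theta$, where $C=C(\xi,\lambda)$. Start (1.3), (1.4) from independent states with density $\rho_0$. Then

$$\mathbb P\big\{E(x(T))\le-(\mathrm{ALG}-\epsilon)\,n\big\}\to1\qquad(n\to\infty).$$

*Remarks:*

1) The choice $\theta=\epsilon^C$ permits $T=\epsilon^{-2C}$. Every slower schedule works with the same $U$.

2) To obtain a corner $e$, choose independent signs with means $x_i(T)$. Multilinearity gives $\mathbb E[E(e)\mid x(T),g]=E(x(T))$. The conditional variance is $O(n)$, by the Efron–Stein inequality and Proposition A.1. The theorem therefore holds for $e$ as well.

3) The polynomial $U$ is built from a nearly optimal plan. No bound on its degree is claimed.

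The proof has two preparatory stages. The first turns a plan into a smooth diffusion. The second turns that diffusion into a bias.

*Proposition 3.2:* Let $\delta>0$ be small, and suppose a plan has defect at most $\delta^6$. Then there are diffusions $dX_s=\sigma_s(t,X_s)\,dB$ in $[-1,1]$ with the following properties.

1) $\sigma_s=(1-x^2)\beta_s$, with $\beta_s$ smooth and positive on $[0,1]\times[-1,1]$. The functions $\beta_s$, $1/\beta_s$ and their derivatives up to order six are bounded by $\delta^{-C}$.

2) The $X_s(0)$ have a common even density $\rho_0$, with $\delta/2\le\rho_0\le C/\delta$.

3) With $\tilde q_s(t)=\mathbb EX_s(t)^2$, the number

$$\mathcal J=\sum_s\lambda_s\int_0^1\mathbb E\sigma_s(t,X_s(t))\,\Big(\frac d{dt}\xi_s(\tilde q(t))\Big)^{1/2}dt$$

satisfies $\text{reward}-C\sqrt\delta\le\mathcal J\le\mathrm{ALG}$.

*Proof:* After a deterministic time change, all $q_s,v_s$ are $C$-Lipschitz and the plan is constant outside $[1/4,3/4]$. Extend it by constants to all real times. Fix $s$ and omit it from the notation.

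Let $k_\delta$ be the dilation to $[-\delta,\delta]$ of a fixed smooth even probability density supported in $[-1,1]$. Put $h=\delta^5$ and $\hat M=(1-2\delta)M$. For a random measure $dA$, write

$$[dA](t,x)=\mathbb E\int k_h(t-t')\,k_\delta(x-\hat M(t'))\,dA(t').$$

This function vanishes for $|x|\ge1-\delta$. Define

$$\rho=(1-\delta)[dt']+\delta\Big(\frac12+\frac{t(3x^2-1)}4\Big),\qquad a=(1-\delta)[d\langle\hat M\rangle]+\frac\delta8(1-x^2)^2 .$$

Then $\rho\ge\delta/4$, and Itô's formula gives $\partial_t\rho=\frac12\partial_x^2a$. The function $\sigma=\sqrt{a/\rho}$ satisfies 1), and $\rho_0=\rho(0,\cdot)=(1-\delta)k_\delta+\delta/2$ satisfies 2).

The diffusion started from $\rho_0$ has density $\rho(t,\cdot)$. To see this, pair $\rho$ with a smooth solution of the backward equation. There are no boundary terms, because $a$ and $\partial_xa$ vanish at $\pm1$.

The function $t'\mapsto\mathbb Ek_\delta(x-\hat M(t'))$ is $C\delta^{-3}$-Lipschitz. Consequently

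$$(1-\delta)[dv]\le(1-\delta)\big([dt']+C\delta^2\big)(k_h*v')\le\rho\,(k_h*v').$$

The Kunita–Watanabe inequality gives $[d\langle\hat M,Z\rangle]^2\le[d\langle\hat M\rangle]\,[dv]$. Since $\int\sqrt{a\rho}\,dx=\mathbb E\sigma(t,X(t))$, integration in $t$ and $x$ yields

$$(1-\delta)(1-2\delta)\,\mathbb E[M(1)Z(1)]\le\int_0^1\mathbb E\sigma(t,X(t))\sqrt{k_h*v'}\,dt .$$

From the definition of $\rho$, we have $\tilde q=q+O(\delta)$ and $\tilde q'=k_h*q'+O(\delta)$. As the defect is at most $\delta h$,

$$\frac d{dt}\xi_s(\tilde q)=k_h*\frac d{dt}\xi_s(q)+O(\delta)=k_h*v_s'+O(\delta).$$

Also $(\mathbb E\sigma_s)^2\le\tilde q_s'\le C$. This proves the lower bound in 3).

For the upper bound we construct a plan. First run continuous martingales from zero to $X_s(0)$, with independent Gaussian martingales $Z_s$ of variance $\xi_s(q)$. Then follow $X_s$, with $dZ_s=(d\xi_s(\tilde q)/dt)^{1/2}dB$. This plan has zero defect and reward $\mathcal J$. ∎

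*Proposition 3.3:* For the diffusions of Proposition 3.2 there is a function $V$ of the form (1.4), with $V(1,\cdot)=0$, such that the following hold.

1) If the $x_i$ are independent with density $\rho_0$, then $\mathbb EV(0,x)\ge(\mathcal J-\delta)n-o(n)$.

2) With probability tending to one over the coefficients, $F=H+V$ satisfies A) and (2.5), with $\epsilon_0=5\sqrt\delta$ and $\Lambda,\Lambda_1\le\delta^{-C}$.

*Proof:* For $\tau\le t$, define the $\mathbb R^3$-valued functions

$$\psi_s(\tau,t,x)=\mathbb E\Big[\big(X_s(t)^2,\ \sigma_s(t,X_s(t)),\ \sigma_s(t,X_s(t))^2\big)\,\Big|\,X_s(\tau)=x\Big].$$

They are smooth up to $x=\pm1$, and they satisfy $\partial_\tau\psi_s+\frac12\sigma_s^2\partial_x^2\psi_s=0$. Moreover,

$$|(1-x^2)^k\,\partial_x^k\psi_s|\le\delta^{-C},\qquad0\le k\le3. \tag{3.1}$$

Indeed, in the variable $y=\tanh^{-1}x$ the generator is $\frac12\beta_s^2(\partial_y^2+2x\partial_y)$. Around a given point, rescale $y$ by $\ell=\delta^{C}$ and time by $\ell^2/\beta_s^2$, with $\beta_s$ evaluated at that point. The rescaled equation has absolute ellipticity and smoothness constants. The Schauder estimates, in the interior and up to the terminal time [14], bound the first three $y$-derivatives by $\delta^{-C}$. This is equivalent to (3.1).

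Let $z_s(\tau,t,x)\in\mathbb R^3$ be the mean of $\psi_s(\tau,t,x_i)$ over $i\in I_s$. Put $\iota=\delta/(1+\max\sigma_s^2)$, and define

$$R(z)=\sum_s\lambda_sz_{s2}\Big(\iota+\sum_{s'}\lambda_{s'}\xi_{ss'}(z_{11},\dots,z_{r1})\,z_{s'3}\Big)^{1/2},$$

$$V(\tau,x)=n\int_\tau^1R(z(\tau,t,x))\,dt. \tag{3.2}$$

Statement 1) follows from the law of large numbers, since $\mathbb E\sigma_s^2=\tilde q_s'$.

The Hessian of $V$ is $-D+Q$. Here $D$ is diagonal, with entries

$$d_i=-\frac1{\lambda_s}\int_\tau^1\nabla_{z_s}R\cdot\partial_x^2\psi_s(\tau,t,x_i)\,dt,\qquad s=s(i),$$

and the entries of $SQS$ are at most $\delta^{-C}/n$ in magnitude. Write $\sigma_i=\sigma_{s(i)}(\tau,x_i)$. Differentiating (3.2) and using the backward equation, we get

$$\partial_\tau V\ge\frac12\sum_i\sigma_i^2d_i-\sum_i\sigma_i\Big(\sum_j\nu_{ij}(x)\sigma_j^2\Big)^{1/2}-\sqrt\delta\,n. \tag{3.3}$$

Now replace $\psi_s$ and $R$ by polynomials that are sufficiently close to them in $C^4$, the latter on a compact neighborhood of the range of $z$. Redefine $V$, $D$ and $Q$ accordingly. Then $V$ has the form (1.4). Statement 1) and (3.1) persist, and (3.3) holds with $2\sqrt\delta$ in place of $\sqrt\delta$.

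We check A). For $H$ it follows from Proposition A.1. For $V$, the first two bounds follow from (3.1). An entry $S_iS_jS_k\partial_{ijk}V$ with $m$ distinct indices is at most $\delta^{-C}n^{1-m}$. This tensor is therefore the sum of a bounded diagonal tensor and a tensor of Frobenius norm at most $\delta^{-C}$. The third bound follows.

For fixed $(\tau,x)$, apply Proposition 2.3 to $SW^\circ(x)S$ and $SDS$, with $\beta_i=\beta_{s(i)}(\tau,x_i)$ and with $\eta$ a sufficiently high power of $\delta$. It shows that

$$\Psi(W,\tau,x)=\sum_i\sigma_i\Big(\sum_j\nu_{ij}\sigma_j^2\Big)^{1/2}-\frac12\sum_i\sigma_i^2d_i-\delta n-\Lambda_1\operatorname{tr}\big(S(W-D)S\big)_+$$

has nonpositive expectation at $W=W^\circ(x)$, for some $\Lambda_1\le\delta^{-C}$. By Proposition A.2, with probability tending to one, $\Psi(\nabla^2H(x),\tau,x)\le\delta n$ for all $\tau$ and $x$ simultaneously. Adding $SQS$ changes the positive trace by at most $\delta^{-C}\sqrt n$. Together with (3.3), this gives (2.5). ∎

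*Proof of Theorem 3.1:* Choose a plan with zero defect and reward at least $\mathrm{ALG}-\delta$. Construct $V$ as above, and fix coefficients for which Proposition 3.3 2) and the bounds of Proposition A.1 hold.

The initial states are independent and centered, so multilinearity gives $\mathbb EH(x(0))=0$. Apply Theorem 2.2 with $\kappa=\delta/\Lambda_1$. Since $V(1,\cdot)=0$, we obtain

$$\mathbb EH(x(T))\ge(\mathrm{ALG}-C\sqrt\delta)\,n-o(n)$$

whenever $\theta\le\delta^C$ and $T\ge\delta^{-C}/\theta$. Take $\delta=c\epsilon^2$, so that $C\sqrt\delta\le\epsilon/2$.

It remains to show concentration. The norm of $\nabla^2F$ is bounded independently of $n$, and reflection in a convex set does not increase the distance between two solutions. By Gronwall's inequality, $x(T)$ is Lipschitz in $x(0)$ and in Cameron–Martin shifts of $B$, with a constant independent of $n$. Each $x_i(0)$ is a Lipschitz function of a standard Gaussian, because $\rho_0\ge\delta/2$. Finally, $H$ is $C\sqrt n$-Lipschitz. The Gaussian Poincaré inequality gives $\operatorname{Var}H(x(T))=O(n)$, and the theorem follows. ∎

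## IV. Optimality of the Network

An *$L$-Lipschitz algorithm* is a map $\mathcal A$ from the coefficient vector $g=(g_A)$ to $[-1,1]^n$ with $|\mathcal A(g)-\mathcal A(g')|\le L|g-g'|$. It may use independent randomness, provided that the bound holds for each outcome.

*Theorem 4.1:* Let $E=-H$ be given by (1.2). For every fixed $L$ and every sequence of $L$-Lipschitz algorithms,

$$\liminf_{n\to\infty}\frac1n\,\mathbb E\,E(\mathcal A_n(g))\ge-\mathrm{ALG}.$$

*Remark:* The class contains (1.3) for fixed $U$ and $T$. It also contains (1.1) with a fixed Lipschitz sigmoid and running time. In both cases we first project $g$ onto the convex set $\{K_H\le C\}$ of Proposition A.1, which changes $g$ with exponentially small probability. On this set the drift is Lipschitz in the state and in $g$, so Gronwall's inequality applies. Thus Theorems 3.1 and 4.1 identify ALG as the exact threshold for Lipschitz algorithms.

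We first extract from an algorithm a plan that satisfies an inequality constraint. Correlated coefficients, Gaussian comparison and uniform concentration are used for the same purpose on spheres in [11].

*Proposition 4.2:* There is a plan with $v_s\le\xi_s(q)$, for all groups and all times, whose reward is at least $\limsup n^{-1}\mathbb EH(\mathcal A_n(g))$.

*Proof:* We may fix the independent randomness. Let $g(p)$, $0\le p\le1$, be a standard Brownian motion ending at $g$, with filtration $\mathcal F_p$. Let $H_p$ be the polynomial with coefficients $g(p)$, and put $X(p)=\mathbb E[\mathcal A_n(g)\mid\mathcal F_p]$. This is an $L$-Lipschitz function of $g(p)$, and $dX=\Gamma\,dg$ with $\|\Gamma\|\le L$.

Let $M_s^n$ be a coordinate of $X$ chosen uniformly from $I_s$. Pass to a subsequence that realizes the limit superior and along which each $M_s^n$ converges in law. The limit $M_s$ is a continuous martingale in $[-1,1]$ with $d\langle M_s\rangle\le L^2dp$. Put $q_s(p)=\mathbb EM_s(p)^2$ and $v_s(p)=p\,\xi_s(q(p))$.

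We claim that, for all continuous positive functions $\gamma_s$ on $[0,1]\times[-1,1]$,

$$\lim\frac{\mathbb EH(\mathcal A_n)}n\le\sum_s\frac{\lambda_s}2\,\mathbb E\int_0^1\Big[\frac{d\langle M_s\rangle}{\gamma_s(p,M_s)}+\gamma_s(p,M_s)\,dv_s\Big]. \tag{4.1}$$

*Step 1: One increment.* Fix $p$ and a step $h$. Write $X=X(p)$, $Y=X(p+h)-X$ and $H_{p+h}-H_p=\sqrt h\,H'$. Then

$$\mathbb E[Y\mid\mathcal F_p]=0,\qquad\mathbb E[YY^t\mid\mathcal F_p]\preceq L^2hI,\qquad\mathbb E|Y|^6\le C(nh)^3 .$$

Taylor's formula and Proposition A.1 give

$$\mathbb E[H_{p+h}(X+Y)-H_p(X)]=\mathbb E\Big[\tfrac12Y^t\nabla^2H_p(X)Y+\sqrt h\,\nabla H'(X)^tY\Big]+O(nh^{3/2}). \tag{4.2}$$

For a deterministic $x$, put $\gamma_i=\gamma_{s(i)}(p,x_i)$ and $d_i=1/\gamma_i+p\sum_j\nu_{ij}(x)\gamma_j$. Define

$$\Psi(W,x)=\sup\,\mathbb E'\Big[\tfrac{\sqrt p}2Y^tWY+\sqrt h\,\nabla H'(x)^tY-\tfrac12\sum_id_iY_i^2\Big]-\frac h2\sum_i\gamma_i\,\xi_{s(i)}(q(x)).$$

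The supremum is over all joint laws of a copy $H'$ of $H$ and a vector $Y\in[-2,2]^n$ with $\mathbb E'YY^t\preceq L^2I$. This last condition makes $\Psi$ an $L^2\sqrt n$-Lipschitz function of $W$ in the Frobenius norm. Its continuity in $x$, as required by Proposition A.2, follows from Proposition A.1.

*Step 2: Gaussian comparison.* We show that $\mathbb E\Psi(W^\circ(x),x)\le o(n)$ uniformly in $x$. Bound the supremum by the expected maximum over $Y$. By Proposition A.1, at a cost $o(n)$ we may give $\nabla H'(x)$ independent coordinates with variances $\xi_{s(i)}$. In this step all derivatives of $\xi$ are evaluated at $q(x)$.

Restrict $Y$ to the product of spheres $q(Y)=y$, and put $m_s=\sum_{s'}\lambda_{s'}\xi_{ss'}y_{s'}$. Compare the random part of the maximand with the process

$$\sum_i\big(h\xi_{s(i)}+p\,m_{s(i)}\big)^{1/2}\zeta_iY_i ,$$

where the $\zeta_i$ are independent standard Gaussians. For two points $Y,Y'$, let $\varrho_s\le y_s$ be the mean of $Y_iY_i'$ over $I_s$. The increment variance of the new process exceeds that of the old one by

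$$pn\sum_{s,s'}\lambda_s\lambda_{s'}\xi_{ss'}(y_s-\varrho_s)(y_{s'}-\varrho_{s'})\ge0 .$$

Of two Gaussian processes with equal means, the one with larger increment variances has the larger expected maximum [21]. Maximizing each coordinate separately, we find that the expected maximum is at most

$$\frac12\sum_i\gamma_i\big(h\xi_{s(i)}+p\,m_{s(i)}\big)-\frac p2\sum_i\gamma_im_{s(i)}=\frac h2\sum_i\gamma_i\xi_{s(i)} .$$

Each such maximum has variance $O(n)$. Rounding the radii $\sqrt{y_s}\le2$ to a grid of mesh $\eta$ costs $O(\eta n)$ in expectation. Hence maximizing over $y$ as well adds only $o(n)$.

*Step 3: Summation.* Proposition A.2 now bounds $\Psi$ at the random point $x=X$, with $\sqrt p\,W=\nabla^2H_p(X)$. The exceptional event is negligible in expectation by Proposition A.1. Conditioning on $\mathcal F_p$, we see that (4.2) is at most

$$\frac12\mathbb E\sum_s\sum_{i\in I_s}\Big[\frac{Y_i^2}{\gamma_i}+\gamma_i\Big(h\xi_s(q(X))+p\sum_{s'}\lambda_{s'}\xi_{ss'}(q(X))\,q_{s'}(Y)\Big)\Big]+O(nh^{3/2})+o(n).$$

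By the Lipschitz property, $q(X)$ and $q(Y)$ have variances $O(1/n)$. The factor multiplying $\gamma_i$ therefore converges in probability to $v_s(p+h)-v_s(p)+O(h^2)$. Sum over $p=0,h,\dots,1-h$, let $n\to\infty$, and then let $h\to0$. This proves (4.1).

*Step 4: The plan.* Let $\sigma_s(p,x)^2$ be the conditional mean of $d\langle M_s\rangle/dp$ given $M_s(p)=x$. By the mimicking theorem [4, Corollary 3.7], the equation $d\hat M_s=\sigma_s(p,\hat M_s)\,dB$ has a weak solution with the same one-time marginals as $M_s$. Put $Z_s=\int\sqrt{v_s'}\,dB$.

In (4.1), let $\gamma_s$ approximate $\big((\sigma_s^2+\eta)/(v_s'+\eta)\big)^{1/2}$ almost everywhere, within the same positive bounds. Then let $\eta\to0$. The right side tends to $\sum_s\lambda_s\mathbb E[\hat M_s(1)Z_s(1)]$.

Finally, multiply each pair $(\hat M_s,Z_s)$ by an independent random sign, so that its initial state is centered. Precede it by a continuous martingale from zero to that state, during which $Z_s=0$. The result is the required plan. ∎

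The network corresponds to plans with equality in the constraint. The next result shows that the inequality gives no advantage. Here the absence of linear terms is used.

*Proposition 4.3:* If a plan satisfies $v_s\le\xi_s(q)$ throughout, then there are plans with the same reward and arbitrarily small defect.

*Proof:* Fix a small $\eta>0$, and put

$$P_s(v,q)=\xi_s(q)+\eta\sum_{s'}(v_{s'}+q_{s'}).$$

Let $\bar v$ solve the linear equation $\bar v=P(\bar v,\mathbf 1)$. Prolong the plan using independent randomness. First run each $M_s$ to $\pm1$ with $Z_s$ frozen. Then move $v$ along a straight segment to $\bar v$ with $M_s$ frozen. The reward is unchanged, and $v\le P(v,q)$ throughout.

Call a continuous, coordinatewise nondecreasing curve from $(0,0)$ to $(\bar v,\mathbf 1)$ a *track*. Parameterized by the sum of their coordinates, tracks form a compact set under uniform convergence. The *area* $\sum_s\int q_s\,dv_s$ is continuous on this set. Let $\mathcal K$ be the closure of the set of tracks of plans with the given reward. Among the tracks in $\mathcal K$ that satisfy $v\le P(v,q)$, choose one of least area.

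We show that it can be chosen with $v=P(v,q)$ everywhere. Plans approximating it then have defect $O(\eta)$, as required.

*Step 1: All constraints can be made slack together.* Parameterize the planar curve $(v_s,q_s)$ of each group by $y_s=v_s+q_s$. The groups can be time-changed separately. Hence any continuous nondecreasing path $y(t)$ with the correct endpoints gives a track in $\mathcal K$ of the same area.

The constraint reads $y\le\Theta(y)$, where $\Theta(y)=q(y)+P(v(y),q(y))$. The map $\Theta$ fixes both endpoints, since $\xi_s(0)=0$. If $y\le y'$ and $y\ne y'$, then $\Theta(y)<\Theta(y')$ in every coordinate.

Replace the path $y(t)$ by $\Theta(y(t))$. At each time, either $v=P(v,q)$ or $v<P(v,q)$ in every coordinate. Suppose that strict inequality holds on a maximal interval $(t_1,t_2)$. Equality holds at its ends, so $v_s(t_1)<v_s(t_2)$ for every $s$.

*Step 2: Some group rises above its chord.* Let $\ell_s(t)$ be the affine function of $v_s(t)$ that agrees with $q_s(t)$ at $t_1$ and $t_2$. Suppose that $q_s(t)\le\ell_s(t)$ for all $s$, at some $t\in(t_1,t_2)$. Let $s$ attain the maximum

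$$\vartheta=\max_s\frac{v_s(t)-v_s(t_1)}{v_s(t_2)-v_s(t_1)} .$$

Then $(v,q)(t)\le(1-\vartheta)(v,q)(t_1)+\vartheta(v,q)(t_2)$. The polynomial $P_s$ has nonnegative coefficients, so it is monotone, and it is convex along this segment. Therefore $P_s((v,q)(t))\le v_s(t)$, a contradiction.

Consequently there are a group $s$, a number $c>0$ and an interval $[t',t'']\subset(t_1,t_2)$ such that $q_s-\ell_s$ equals $c$ at the ends and exceeds $c$ inside. This difference can decrease only when $v_s$ increases. Hence

$$\int_{t'}^{t''}(q_s-\ell_s-c)\,dv_s>0. \tag{4.3}$$

*Step 3: The area can be lowered.* Take plans whose functions $v,q$ converge uniformly to the present path. In each of them we modify group $s$ on $[t',t'']$, by the construction of Bass [3]. We omit the index $s$.

The increment of $Z$ over this interval is Gaussian, with variance $\Delta=v(t'')-v(t')$, and is independent of the past. Thus, without changing their joint law with $(M(t'),Z(t'))$, we can represent the terminal values as

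$$Z(t'')=Z(t')+\sqrt\Delta\,B^1(1),\qquad M(t'')=f\big(M(t'),Z(t'),B^1(1),B^2(1)\big).$$

Here $f$ is measurable and $(B^1,B^2)$ is a new planar Brownian motion. At time $t$, reveal this motion up to time $\vartheta(t)=(v(t)-v(t'))/\Delta$. Define the new pair by the conditional expectations of the terminal values. After $t''$, continue with the original conditional law of the future given $(M(t''),Z(t''))$.

This is a plan with the same $v$ and the same reward. Its second moment $\tilde q$ equals $q$ outside $(t',t'')$. Inside, the Hermite expansion of $f$ shows that $\tilde q$ is a power series in $\vartheta$ with nonnegative coefficients. So $\tilde q$ lies on or below its chord.

Use the modified pair with probability $\omega$, and the original pair otherwise. This changes $q$ by at most $\omega$, and only on $[t',t'']$, where all limiting constraints have a uniform positive slack. For a small fixed $\omega$, every limit of these tracks belongs to $\mathcal K$ and satisfies $v\le P(v,q)$. Its area is smaller by at least $\omega$ times the integral in (4.3). This contradicts minimality. ∎

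*Proof of Theorem 4.1:* By Propositions 4.2 and 4.3, for every small $\delta$ there is a plan with defect at most $\delta^6$ and reward at least $\limsup n^{-1}\mathbb EH(\mathcal A_n)$. By Proposition 3.2, this reward is at most $\mathrm{ALG}+C\sqrt\delta$. Let $\delta\to0$. ∎

## V. Connections to Other Methods of Optimization

### A. Global Minima

A model with $r=1$ has *no overlap gap* if its zero-temperature Parisi functional has a strictly increasing minimizer [6, Assumption 2].

*Corollary 5.1:* Suppose $r=1$ and there is no overlap gap. For every $\epsilon>0$, a network (1.3), (1.4), run for a time polynomial in $1/\epsilon$ and followed by rounding, yields with probability tending to one a corner $e$ such that

$$E(e)\le\min_{\{-1,1\}^n}E+\epsilon n .$$

*Proof:* Under this hypothesis, the construction that proves [6, Theorem 3 and Corollary 2.2] supplies martingales $M=\int\sqrt{\xi''}\,u\,dB$ in $[-1,1]$ with $\mathbb EM(t)^2=t$ on $[0,t_*]$. Their values $\int_0^{t_*}\xi''\,\mathbb Eu\,dt$ approach $\lim n^{-1}\max H$. With $Z=\int\sqrt{\xi''}\,dB$, these values are the rewards of plans with zero defect. Now apply Theorem 3.1 and Remark 2). ∎

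For the SK model, the hypothesis is established in the preprint [5]. In general ALG can be smaller than the optimum; this happens for pure even degrees at least four [10]. For such objectives, Theorem 4.1 shows that none of these networks comes arbitrarily close to the global minimum in fixed time.

### B. Message Passing and Interior-Point Methods

The message-passing method of [6] uses its earlier iterates to form explicit correction terms. The method of [13] computes spectral projections, and its running-time bound is exponential in a power of $1/\epsilon$. A fully polynomial digital algorithm for the SK model is given in [8]. The network (1.3) has only its $n$ state variables, and its polynomial time bound holds for every objective (1.2). This bound concerns analog time, not the cost of digital simulation.

The network also resembles the interior-point flows discussed in [20]. It starts near the center of the cube and follows the penalized objective $E-V$ as the penalty is removed. The penalty comes from the backward equation of a diffusion instead of a logarithmic barrier. No continuous branch of minima is required, because Theorem 2.2 allows the state to jump between branches.

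## VI. Conclusions

For Gaussian multilinear objectives with finitely many groups and no linear terms, an analog network with a slowly varying feedback bias matches every Lipschitz algorithm to within $\epsilon n$. The time required is polynomial in $1/\epsilon$ and independent of the number of neurons.

Three problems remain. The first is to include linear terms, for which Step 1 of Proposition 4.3 fails at the origin. The second is to decide how few moments need to be fed back. The third is to decide whether a constant random bias, as in [20], can replace the white noise.

## Appendix: Random Multilinear Polynomials

Define

$$K_H=\max_{0\le k\le3}\ \sup_{x\in[-1,1]^n}n^{k/2-1}\|\nabla^kH(x)\| ,$$

where the norm of a tensor is its largest value on unit vectors. This is a seminorm in $g$.

*Proposition A.1:*

1) $\mathbb P(K_H>t)\le e^{-ct^2n}$ for $t\ge C$.

2) For each $x$ in the cube, the maps $g\mapsto\nabla H(x)$ and $g\mapsto\nabla^2H(x)$ are Lipschitz, with constants $C$ and $C/\sqrt n$ in the Euclidean and Frobenius norms respectively.

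3) For each $x$, the matrix $\nabla^2H(x)$ can be coupled to $W^\circ(x)$ with expected Frobenius distance at most $Cn^{1/4}$. The same holds for $\nabla H(x)$ and a vector of independent centered Gaussians with variances $\xi_{s(i)}(q(x))$.

*Proof:* The part of $H$ of degree $k$ is a symmetric tensor whose value on any $k$ unit vectors has variance at most $Cn^{1-k}$. A union bound over nets of the unit sphere bounds its norm by $tn^{1-k/2}$, with the stated probability. Since $|x|\le\sqrt n$, statement 1) follows.

Count the sets $A$ in (1.2) that contain given indices. The covariance of two first derivatives, or of two off-diagonal second derivatives, is $O(n^{1-m})$, where $m$ is the total number of distinct indices. The variances are $\xi_{s(i)}(q(x))+O(n^{-1})$ and $\nu_{ij}(x)+O(n^{-2})$ respectively. The absolute row sums of the two covariance matrices are thus $O(1)$ and $O(1/n)$. This proves 2).

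Let $\Sigma$ be either covariance matrix, and let $\Sigma^\circ$ be its diagonal counterpart in 3). The same count shows that $\|\Sigma-\Sigma^\circ\|_F$ is $O(1)$ for the gradient and $O(n^{-1/2})$ for the Hessian. In both cases the trace norm is $O(\sqrt n)$. Apply the two square roots to one standard Gaussian vector. By the Powers–Størmer inequality, the mean square distance is at most this trace norm. The diagonal of $W^\circ$ contributes $O(1)$. ∎

*Proposition A.2:* Suppose that

$$|\Psi(W,\tau,x)-\Psi(W',\tau',x')|\le L\sqrt n\,\|W-W'\|_F+n(1+\|W\|)\,\omega\big(|\tau-\tau'|+\|x-x'\|_\infty\big),$$

where $L$ and the modulus of continuity $\omega$ do not depend on $n$. Suppose also that $\mathbb E\Psi(W^\circ(x),\tau,x)\le o(n)$ uniformly on $[0,1]\times[-1,1]^n$. Then, for each $\epsilon>0$ and all large $n$,

$$\mathbb P\Big\{\sup_{\tau,x}\Psi(\nabla^2H(x),\tau,x)>\epsilon n\Big\}\le e^{-cn}.$$

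*Proof:* Fix $(\tau,x)$. By Proposition A.1, $\Psi(\nabla^2H(x),\tau,x)$ has mean at most $o(n)$ and is $CL$-Lipschitz in $g$. It therefore exceeds $\epsilon n/2$ with probability at most $\exp(-c\epsilon^2n^2/L^2)$. Take a union bound over a grid of mesh $1/n$, which has $e^{O(n\log n)}$ points. On the event $K_H\le C$, passing to the nearest grid point changes $\Psi$ by $o(n)$. ∎
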